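\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{Ass}{Assumptions}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Universally Consistent Variable Selection Is Possible\\ Exactly for Losses of Bregman Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A variable is relevant for a prediction task if its removal increases the Bayes risk. We ask whether the relevant variables can be identified without assumptions on the conditional law of the response, when the features are independent or have a known distribution. For compact label spaces and losses with a continuous Bayes envelope, we give a complete answer. Universally consistent selection is possible if and only if the loss is of Bregman type, and a thresholded permutation importance then has a nearly exponentially small error probability. For the zero-one, hinge, absolute and quantile losses, every method fails, even with two independent uniform features. In classification with bounded label noise, selection is possible when the noise is below $1/3$ and impossible when it may equal $1/3$. We also determine, for every loss, the largest part of the risk increase that a distribution-free lower confidence bound can certify. All of it can always be certified if and only if the Jensen gap of the loss is jointly convex.
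\end{abstract}

\end{frontmatter}

\section{Introduction}

Nonparametric prediction is possible without regularity conditions: there are learning rules whose risk converges to the Bayes risk under every distribution \cite{stone}. In many applications one also wants to know which variables are needed to reach that risk. A standard model-free answer assigns to each variable the increase in Bayes risk caused by its removal, and calls the variable relevant if this increase is positive \cite{nilsson,williamson,dai}. The notion depends on the loss. A variable may change the class probabilities and leave the best classifier unchanged, or it may move the conditional mean and not the median.

For the usual losses the increase can be estimated consistently, but this does not decide whether it is zero. The consistent selection rule in \cite{nilsson} needs a threshold below the smallest positive increase, which is unknown. The inference procedures in \cite{williamson,dai} require the fitted predictors to converge sufficiently fast, and the tests in \cite{glw2} for the Bayes error and the residual variance are consistent under conditions on the distribution. For conditional independence, Gy\"orfi, Linder and Walk \cite{glw1} asked whether such conditions can be dropped. Following the hardness results in \cite{shah,boeken}, Sutherland \cite{sutherland} proved that they cannot.

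Those counterexamples hide an unknown dependence among the features. The obstruction disappears if the features are independent or if their distribution is known, as in designed experiments and in the model-X framework \cite{candes}. Conditional independence is then consistently testable, and there are positive results for the squared loss as well. Ramosaj and Pauly \cite{ramosaj} showed that, for independent features, the permutation importance of a Random Forest \cite{breiman} has mean zero at uninformative variables and is asymptotically unbiased at the others if the forest is consistent. Zhang and Janson \cite{zhang} constructed lower confidence bounds for the increase in mean squared error under a known feature distribution, and raised the question of extending their approach to other importance measures. For classification, the bounds in \cite{zhang,wang} concern a total variation distance and not the gain in accuracy. To our knowledge, it has remained open for which losses selection or inference without regularity conditions is possible in these settings.

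This paper settles both questions in terms of one function, the Jensen gap $G$ of the loss. First, universally consistent selection is possible if and only if \emph{the zero set of $G$} is convex, and we show that this characterizes the losses of Bregman type. The zero-one loss is not among them, and we find the exact noise level at which selection for it breaks down. Secondly, consistent lower confidence bounds exist if and only if \emph{$G$ itself} is convex. For all losses we identify the best limit that a valid bound can have. In contrast to \cite{shah,boeken,sutherland}, the negative results hold when the feature distribution is completely known.

Several ingredients come from earlier work. Our selection rule uses the cancellation of the learner's quadratic term under permutations without fixed points, observed in \cite{ramosaj}; a closely related linear statistic appears in \cite{zhang}. Hiding a random variable in the fine structure of a continuous feature is the device of \cite{shah,barber}, and the diagonal argument over shrinking strips follows \cite{sutherland}. Minimizing a functional over a confidence neighbourhood is the method of \cite{donoho}.

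\section{Model Framework and Losses of Bregman Type}\label{SecModel}

We observe iid copies $(\X_i,Y_i)$, $i=1,\dots,n$, of a pair $(\X,Y)$ with law $F$, where $\X=(X_1,\dots,X_p)\in[0,1]^p$ and $p\ge2$. Real-valued features can be brought into this form by a monotone transformation. The response takes values in a compact metric space $\cY$. Let $\Delta$ be the set of probability measures on $\cY$ with the weak topology, and write $Pt=\int t\,dP$. A loss $\ell(a,y)\ge0$ enters our results only through its Bayes envelope
\[
H(P)=\inf_a\int\ell(a,y)\,P(dy),\qquad P\in\Delta,
\]
which is concave. \emph{Throughout, $H$ is assumed to be finite and continuous.} This holds for every continuous loss with a compact action space, and for the logarithmic and exponential losses in classification.

For a random element $V$, let $\kappa_V\in\Delta$ be the conditional law of $Y$ given $V$. The Bayes risk based on $V$ is $L(V)=\E H(\kappa_V)$. With $\X_{-j}$ denoting all features but the $j$-th, the importance of variable $j$ and the set of relevant variables are
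\begin{equation}\label{Imp}
I_F(j)=L(\X_{-j})-L(\X)\ge0,\qquad \cS_F=\{j:I_F(j)>0\}.
\end{equation}
A selector is a sequence of possibly randomized statistics $\widehat\cS_n\subseteq\{1,\dots,p\}$. It is \emph{consistent on a class} $\cF$ if $\Prob_F(\widehat\cS_n\ne\cS_F)\to0$ for every $F\in\cF$. No uniformity in $F$ is required.

The \emph{Jensen gap} of the loss is the continuous function
\begin{equation}\label{Gap}
G(P,Q)=H\Big(\frac{P+Q}{2}\Big)-\frac{H(P)+H(Q)}{2}\ge0,\qquad (P,Q)\in\Delta^2 .
\end{equation}
It vanishes if and only if $H$ is affine on the segment from $P$ to $Q$. When optimal actions exist, this means that $P$ and $Q$ have one in common.

Let $\mathbb B$ be the closed unit ball of the sequence space $\ell^2$. We say that the loss is of \emph{Bregman type} if
\begin{equation}\label{Breg}
H(P)=Pc-\Phi(PT),\qquad P\in\Delta,
\end{equation}
for continuous functions $c:\cY\to\mathbb R$ and $T:\cY\to\mathbb B$ and a continuous, strictly convex function $\Phi$ on $\{PT:P\in\Delta\}$. For differentiable $\Phi$, the Bregman divergence between $T(y)$ and $a$ has such an envelope, with $c=\Phi\circ T$. Bregman divergences are known to be the losses whose optimal action is a given expectation \cite{banerjee,abernethy}. We need a different characterization, in which the statistic $T$ is not given in advance.

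\begin{proposition}\label{PropBreg}
The set $\{G=0\}\subseteq\Delta^2$ is convex if and only if the loss is of Bregman type. In that case, put $m(\X)=\E[T(Y)\mid\X]$ and $m_{-j}(\X)=\E[T(Y)\mid\X_{-j}]$. Then $I_F(j)=0$ if and only if $m(\X)=m_{-j}(\X)$ almost surely.
\end{proposition}

\section{Variable Selection and Confidence Bounds}\label{SecMain}

We leave the conditional law of the response unrestricted and use the following conditions on the features.

\begin{Ass}\text{ }
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The features are mutually independent, with arbitrary unknown marginals. The class of all such $F$ is denoted by $\cF_{\rm ind}$.
\item\label{A2} The features have a known law $\mu$. The class of all such $F$ is denoted by $\cF_\mu$.
\item\label{A3} The law $\mu$ has a positive Lebesgue density on $[0,1]^p$.
\end{enumerate}
\end{Ass}

Conditions \ref{A1} and \ref{A2} are alternatives, and $\cF$ will stand for either class. Some restriction of this kind is needed in view of \cite{sutherland}. Condition \ref{A3} is used only for negative results. It holds for the uniform law, for which $\cF_\mu\subset\cF_{\rm ind}$, so these results apply under \ref{A1} as well.

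Our selectors are based on Out-of-Bag permutation importances. For $t=1,\dots,M$, a predictor $f_t$ is trained by an arbitrary measurable algorithm on $a_n$ of the observations. Let $O_t$ contain the remaining $\gamma_n=n-a_n\ge2$ indices. For $i\in O_t$, the vector $\X_i^{j,t}$ is obtained from $\X_i$ by replacing its $j$-th entry. Under \ref{A1}, the new entry is that of $\X_{\pi(i)}$, where $\pi$ is a permutation of $O_t$ without fixed points. Under \ref{A2}, it is a fresh draw from the conditional law of $X_j$ given the other entries. Subsamples and permutations are chosen independently of the data. For a score $\psi$ and a threshold $\tau_n>0$, set
\begin{equation}\label{PI}
\widehat I_{n,M}(j)=\frac1{M\gamma_n}\sum_{t=1}^M\sum_{i\in O_t}\psi\big(Y_i,f_t(\X_i),f_t(\X_i^{j,t})\big),
\qquad \widehat\cS_n=\{j:\widehat I_{n,M}(j)>\tau_n\}.
\end{equation}
Let $\X^j$ be $\X$ with its $j$-th entry redrawn from its conditional law given $\X_{-j}$, conditionally independently of $(X_j,Y)$. The population counterpart of \eqref{PI} for a fixed predictor $f$ is $\theta_j(f)=\E\,\psi(Y,f(\X),f(\X^j))$. For a loss of Bregman type, we use predictors with values in $\mathbb B$ and the score
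\begin{equation}\label{ScoreB}
\psi(y,a,a')=\|T(y)-a'\|^2-\|T(y)-a\|^2 .
\end{equation}
Below, norms and inner products of functions are those of $L_2$ under the law of $\X$.

\begin{proposition}\label{PropPI}
Assume \ref{A1} or \ref{A2}, and let $|\psi|\le4$. Then, for every learning algorithm and all $M\ge1$ and $\tau>0$,
\[
\Prob_F\Big(\max_j\Big|\widehat I_{n,M}(j)-\frac1M\sum_{t=1}^M\theta_j(f_t)\Big|>\tau\Big)\le2p\,e^{-\gamma_n\tau^2/64}.
\]
For the score \eqref{ScoreB}, we have $\theta_j(f)=2\langle m-m_{-j},f\rangle$.
\end{proposition}

For a loss of Bregman type, an irrelevant variable therefore has $\theta_j(f)=0$ for every $f$. The threshold can thus tend to zero regardless of how slowly the learner converges. Our first main result shows that no other loss admits a consistent selector of any kind. We call $F$ \emph{smooth} if the law of $Y$ given $\X=\x$ is a mixture of finitely many fixed distributions whose weights are $C^\infty$ on the open cube $(0,1)^p$.

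\begin{theorem}\label{ThmSel}\text{ }
\begin{enumerate}[(i)]
\item Let the loss be of Bregman type and assume \ref{A1} or \ref{A2}. For every positive sequence $r_n=o(n)$, there is a selector of the form \eqref{PI} such that
\[
\Prob_F(\widehat\cS_n\neq\cS_F)=O(e^{-r_n})\qquad\text{for every }F\in\cF .
\]
\item Let the loss not be of Bregman type and assume \ref{A3}. For every sequence of tests $\varphi_n$, there is an $F\in\cF_\mu$ with $I_F(1)=0$ and
\[
\limsup_{n\to\infty}\E_F\varphi_n\ \ge\ \inf_{F'\in\cF_\mu:\ I_{F'}(1)>0}\ \limsup_{n\to\infty}\E_{F'}\varphi_n .
\]
This remains true if $F$ and $F'$ are restricted to smooth laws. In particular, no selector is consistent on $\cF_\mu$ or on $\cF_{\rm ind}$.
\end{enumerate}
\end{theorem}

With $r_n=\sqrt n$, the selector in (i) makes only finitely many errors almost surely. The proof also covers any ensemble whose average $M^{-1}\sum_tf_t$ converges to $m$ in $L_2$ in probability: the rule \eqref{PI} is then consistent as soon as $\tau_n\to0$ and $\gamma_n\tau_n^2\to\infty$. Part (ii) excludes more than consistent selection. Any test with pointwise asymptotic level $\alpha$ has, for each $\varepsilon>0$, limiting power at most $\alpha+\varepsilon$ against some fixed alternative.

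The zero-one loss falls under (ii), see Section \ref{SecEx}. It is natural to ask whether Massart's bounded noise condition \cite{massart} helps. Let $\cY$ be finite with at least two elements and write $\eta_y(\x)=\Prob(Y=y\mid\X=\x)$. We modify the usual decrease in accuracy by charging $1/3$ for each prediction that the permutation changes:
\begin{equation}\label{ScoreC}
\psi(y,a,a')=\ind\{a'\ne y\}-\ind\{a\ne y\}-\tfrac13\ind\{a\neq a'\}.
\end{equation}

\begin{theorem}\label{ThmMassart}
Consider the zero-one loss.
\begin{enumerate}[(i)]
\item Assume \ref{A1} or \ref{A2}. For every positive sequence $r_n=o(n)$, there is a selector \eqref{PI} with score \eqref{ScoreC} whose error probability is $O(e^{-r_n})$ under every $F\in\cF$ with $\max_y\eta_y(\X)>2/3$ almost surely.
\item Under \ref{A3}, no selector is consistent on the class of all $F\in\cF_\mu$ with $\max_y\eta_y(\X)\ge2/3$ almost surely.
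\end{enumerate}
\end{theorem}

The critical noise level is thus $1/3$ for any number of classes. In particular, the failure in Theorem \ref{ThmSel} is not caused by near ties between labels.

We now turn to the size of the importance. A statistic $B_n$ is a \emph{lower confidence bound} at level $1-\alpha$ if $\Prob_F(B_n>I_F(j))\le\alpha$ for all $F\in\cF$. An \emph{extension} of $F$ is a triple $(\X,U,Y)$ in which $(\X,Y)\sim F$, and $U$ is uniform on $[0,1]$ and independent of $\X$. One may view $U$ as an additional feature that was not recorded. Define
\begin{equation}\label{Jdef}
J_F(j)=\inf\big\{L(\X_{-j},U)-L(\X,U):\ (\X,U,Y)\text{ is an extension of }F\big\}.
\end{equation}
Taking $U$ independent of $(\X,Y)$ shows that $0\le J_F(j)\le I_F(j)$. The next result identifies $J_F(j)$ as the part of the importance that can be certified.

\begin{theorem}\label{ThmLCB}
Assume \ref{A1} or \ref{A2}, and fix $j$ and $\alpha\in(0,1)$.
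\begin{enumerate}[(i)]
\item If $\X_{-j}$ has no atoms under $F\in\cF$, then every lower confidence bound at level $1-\alpha$ satisfies $\Prob_F(B_n>J_F(j))\le\alpha$, for every $n$.
\item There are lower confidence bounds $B_n$ at level $1-\alpha$ such that, almost surely under every $F\in\cF$,
\[
J_F(j)\le\liminf_nB_n\le\limsup_nB_n\le I_F(j),
\]
and $B_n\to J_F(j)$ if $\X_{-j}$ has no atoms.
\item If $G$ is convex on $\Delta^2$, then $J_F(j)=I_F(j)$ for all $F$, so the bounds in (ii) are strongly consistent.
\item If $G$ is not convex and \ref{A3} holds, then for every estimator $B_n$ of $I_F(j)$ that is consistent on $\cF_\mu$, there is an $F\in\cF_\mu$ with $\limsup_n\Prob_F(B_n>I_F(j))=1$.
\end{enumerate}
\end{theorem}

Hence consistent lower confidence bounds exist exactly when $G$ is convex, whether coverage is required for every $n$ or only asymptotically under each fixed law. For the accuracy in binary classification, the quantity \eqref{Jdef} has a closed form.

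\begin{proposition}\label{PropAcc}
For $\cY=\{0,1\}$, the zero-one loss and $\eta=\eta_1$, we have
\[
J_F(j)=2\inf_t\E\Big(\big|\eta(\X)-t(\X_{-j})\big|-\tfrac14\Big)_+ ,
\]
where the infimum runs over all measurable real functions $t$.
\end{proposition}

In particular, $J_F(j)=0$ if changing $x_j$ alone never moves $\eta$ by more than $1/2$.

\section{Examples}\label{SecEx}

Theorems \ref{ThmSel} and \ref{ThmLCB} divide the losses into three groups, all of which occur in practice.

\begin{enumerate}
\item \textbf{Selection and consistent confidence bounds are possible.} For the squared loss on a compact interval, $G(P,Q)$ is a quarter of the squared difference of the means. For the logarithmic loss on a finite label set, it is the Jensen--Shannon divergence. Both functions are convex, and hence so are their zero sets.

\item \textbf{Only selection is possible.} For binary labels, identify $P$ with its success probability $q$. The exponential loss has the strictly concave envelope $H(q)=2\sqrt{q(1-q)}$ and is of Bregman type. However, $G(q,0)\sim(\sqrt2-1)\sqrt q$ as $q\to0$, whereas convexity would give $G(q,0)\le qG(1,0)$. More generally, for binary labels and a twice continuously differentiable $H$ with $H''<0$ on $(0,1)$, convexity of $G$ is equivalent to concavity of $-1/H''$ \cite{burbea}. This condition is also known from the tensorization of entropies \cite{latala}.

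\item \textbf{Neither is possible.} By \eqref{Breg}, an envelope of Bregman type is either affine or strictly concave on each segment of $\Delta$. A loss with finitely many actions has an envelope that is piecewise affine on segments, so it is of Bregman type only if $H$ is affine and no variable is ever relevant. This excludes the zero-one loss and all its nontrivial cost-sensitive versions. The hinge loss has $H(q)=2\min(q,1-q)$. On the laws $(1-q)\delta_0+q\delta_1$, the loss for the $\beta$-quantile has the envelope $\min\{\beta q,(1-\beta)(1-q)\}$. Hence the hinge, absolute and quantile losses are excluded as well.
\end{enumerate}

To see the size of the effect, let $\X$ be uniform on $[0,1]^2$ and let $Y$ equal $\ind\{X_1>1/2\}$, flipped independently with probability $\rho\le1/2$. For the zero-one loss, Proposition \ref{PropAcc} gives
\[
I_F(1)=\tfrac12-\rho,\qquad J_F(1)=\big(\tfrac12-2\rho\big)_+ .
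\]
At $\rho=1/4$, the first variable raises the best achievable accuracy from $50\%$ to $75\%$. Yet every lower confidence bound that is valid on $\cF_\mu$ is positive with probability at most $\alpha$, at every sample size.

\section{Conclusion}

For independent features and for features of known distribution, the loss determines what can be learned about variable importance without regularity conditions. The relevant variables can be identified exactly when the Jensen gap has a convex zero set, that is, for losses of Bregman type. Their importance can be bounded consistently from below exactly when the gap is convex. Guarantees for importances based on accuracy or on quantiles therefore need assumptions on the conditional law of the response. Our results are stated for fixed $p$ and compact label spaces. The bound in Theorem \ref{ThmLCB}(ii) comes without a rate or an efficient algorithm, and it would be of interest to find both under smoothness assumptions.

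\section{Appendix}

We prove the results in the order in which they were stated. Whenever $j$ is fixed, we write $Z=\X_{-j}$.

\begin{proof}[Proof of Proposition \ref{PropBreg}]
Under \eqref{Breg}, strict convexity gives $\{G=0\}=\{(P,Q):PT=QT\}$, which is convex. Moreover, $I_F(j)=\E\Phi(m)-\E\Phi(m_{-j})$, where we omit the argument $\X$. By the conditional Jensen inequality and convexity,
\[
\E\Phi(m_{-j})\le\E\Phi\Big(\frac{m+m_{-j}}2\Big)\le\frac{\E\Phi(m)+\E\Phi(m_{-j})}2 .
\]
The second inequality is strict unless $m=m_{-j}$ almost surely. This proves the last claim.

Conversely, let $\{G=0\}$ be convex. Then $D=\{P-Q:G(P,Q)=0\}$ is convex and symmetric, so $V=\bigcup_{s>0}sD$ is a linear subspace of the space $C(\cY)^*$ of signed measures. We denote the total variation norm by $\|\cdot\|$, so that probability measures have norm one.

\emph{Step 1: if $P-Q\in V$, then $G(P,Q)=0$.} Write $P-Q=s(P'-Q')$ with $s>0$ and $G(P',Q')=0$. Fix $\varepsilon\in(0,1)$ and put
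\[
R_t=Q+t(P-Q),\qquad S_t=(1-\varepsilon)R_t+\varepsilon\,\frac{P'+Q'}2,\qquad t\in[0,1].
\]
The pair $(1-\varepsilon)(R_t,R_t)+\varepsilon(P',Q')$ lies in $\{G=0\}$, and its components are $S_t\pm\varepsilon(P-Q)/(2s)$. Thus $t\mapsto H(S_t)$ is affine near each $t\in[0,1]$, and hence on $[0,1]$. This gives $G(S_1,S_0)=0$, and we let $\varepsilon\to0$.

\emph{Step 2: if $v=P-Q=P'-Q'\in V$, then $H(P)-H(Q)=H(P')-H(Q')$.} The function $g(s,t)=H(Q+s(Q'-Q)+tv)$ is concave and continuous on $[0,1]^2$. By Step 1 it is affine in $t$, with slope $b(s)=g(s,1)-g(s,0)$. Put $q(s)=g(s,1/2)$. Concavity along the two diagonals of $[s-h,s+h]\times[0,1]$ yields
\[
|b(s+h)-b(s-h)|\le2\{2q(s)-q(s-h)-q(s+h)\}.
\]
The right side is $o(h)$ wherever $q$ is differentiable. As a difference of continuous concave functions, $b$ is absolutely continuous, and we have shown that $b'=0$ almost everywhere. Hence $b(0)=b(1)$.

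\emph{Step 3: a linear functional on $V$.} Every $v\in V$ has total mass zero. If $\|v\|\le2$, there is a $Q\in\Delta$ dominating the negative part $v^-$, and then $Q+v\in\Delta$. With Step 1, this shows that $D=\{v\in V:\|v\|\le2\}$. By Step 2, $\lambda(P-Q)=H(P)-H(Q)$ is well defined on $D$. It is odd, and $\lambda(tv)=t\lambda(v)$ for $t\in[0,1]$. If $v,w\in V$ and $\|v\|+\|w\|\le2$, choose $Q\in\Delta$ with $Q\ge v^-+w^-$. Then $Q+v$ and $Q+v+w$ belong to $\Delta$, which gives $\lambda(v+w)=\lambda(v)+\lambda(w)$. So $\lambda$ extends by homogeneity to a linear functional on $V$.

\emph{Step 4: construction of $T$, $c$ and $\Phi$.} The sets $D$ and $D\cap\ker\lambda$ are the images of the compact sets $\{G=0\}$ and $\{G=0,\ H(P)=H(Q)\}$ under $(P,Q)\mapsto P-Q$. They are therefore weak$^*$ compact. By the Krein--\v Smulian theorem, a subspace of a dual Banach space is weak$^*$ closed if its intersection with a closed ball around the origin is. Hence $V$ and $\ker\lambda$ are weak$^*$ closed.

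If $\lambda=0$, let $c=0$. Otherwise pick $v_1\in V$ with $\lambda(v_1)=1$. The Hahn--Banach theorem provides $c\in C(\cY)$ with $v_1c=1$ and $vc=0$ on $\ker\lambda$. In both cases $\lambda(v)=vc$ on $V$. Next, let $(t_k)_{k\ge1}$ be dense in the unit ball of $\{t\in C(\cY):vt=0\text{ for all }v\in V\}$. Since $V$ is weak$^*$ closed, $V=\{v:vt_k=0\text{ for all }k\}$. The map $T=(2^{-k}t_k)_{k\ge1}$ is continuous with values in $\mathbb B$, and
\[
PT=QT\iff P-Q\in V\iff G(P,Q)=0 .
\]
Consequently, $\Phi(PT)=Pc-H(P)$ is well defined. It is continuous, because $P\mapsto PT$ is a continuous map on a compact space and hence a quotient map onto its image. The midpoint gap of $\Phi$ at $(PT,QT)$ equals $G(P,Q)$, which is positive if $PT\ne QT$. Thus $\Phi$ is strictly convex.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropPI}]
Fix $j$ and $t$. Condition on the subsamples, the permutations, and the training data and internal randomness of $f_t$. Then $(\X_i,\X_i^{j,t},Y_i)$ has the law of $(\X,\X^j,Y)$ for each $i\in O_t$. Under \ref{A1}, this uses $\pi(i)\ne i$ and the independence of $X_j$ and $\X_{-j}$. Hence the variables
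\[
\xi_i=\psi\big(Y_i,f_t(\X_i),f_t(\X_i^{j,t})\big)-\theta_j(f_t)
\]
are centered and lie in an interval of length $8$. Hoeffding's lemma gives $\E e^{s\xi_i}\le e^{8s^2}$.

Finner's inequality \cite{finner} states that $\E\prod_ig_i\le\prod_i(\E g_i^2)^{1/2}$ for nonnegative functions $g_i$ of independent variables, provided that each variable enters at most two of them. Each Out-of-Bag observation, and each fresh draw under \ref{A2}, enters at most two of the $\xi_i$. Their average $\bar\xi_t$ therefore satisfies $\E e^{s\bar\xi_t}\le e^{16s^2/\gamma_n}$ for all real $s$, and this also holds unconditionally. By convexity of the exponential, $M^{-1}\sum_t\bar\xi_t$ satisfies the same bound. Markov's inequality with $s=\pm\gamma_n\tau/32$ and a union bound over $j$ prove the first claim.

The pair $(\X,\X^j)$ is exchangeable, so the terms $\E\|f(\X^j)\|^2$ and $\E\|f(\X)\|^2$ arising from \eqref{ScoreB} cancel. Using exchangeability again,
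\[
\theta_j(f)=2\,\E\langle m(\X),f(\X)-f(\X^j)\rangle_{\ell^2}=2\,\E\langle m(\X)-m(\X^j),f(\X)\rangle_{\ell^2}.
\]
Finally, $\E[m(\X^j)\mid\X]=m_{-j}(\X)$.
\end{proof}

The negative parts of Theorems \ref{ThmSel} and \ref{ThmMassart} rest on the following version of the diagonal argument in \cite{sutherland}, in which the feature law stays fixed. Let $K_t(s)\in\Delta$ be measurable in $(t,s)\in[0,1]^2$. For Borel functions $u,b:(0,1)\to[0,1]$, let $F_{u,b}\in\cF_\mu$ have the conditional law
\[
(1-b(x_2))\,K_{u(x_2)}(x_1)+b(x_2)\,K_1(x_1).
\]
In the \emph{smooth case} we admit all $C^\infty$ functions $u,b$. In the \emph{step case} we admit all $u$ with values in $\{0,1\}$ and all $b$ with values in $\{0,1/2\}$. In either case, let $\mathcal H_0$ consist of the laws $F_{u,0}$. Let $\mathcal H_1$ consist of the laws $F_{u,b}$ such that $ub\equiv0$ and $b=1/2$ on some nonempty open interval.

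\begin{lemma}\label{LemDiag}
Assume \ref{A3}. In both cases, for every sequence of tests $\varphi_n$ there is an $F\in\mathcal H_0$ with
\[
\limsup_n\E_F\varphi_n\ge\beta:=\inf_{F'\in\mathcal H_1}\limsup_n\E_{F'}\varphi_n .
\]
\end{lemma}

\begin{proof}
Start with $u_0=0$, $d_1=1/2$ and $n_0=0$. At stage $k$ we are given an admissible $u_{k-1}$ that vanishes on $(0,d_k)$. Let $A_k=(d_k/2,d_k)$. In the step case, put $b=\frac12\ind_{A_k}$. In the smooth case, let $b$ be an admissible function with compact support in $A_k$ that equals $1/2$ on an interval. Then $F'=F_{u_{k-1},b}\in\mathcal H_1$, so there is an $n_k>n_{k-1}$ with $\E_{F'}\varphi_{n_k}\ge\beta-1/k$.

Divide $A_k$ into $N$ cells of equal length with midpoints $z_l$. In the step case, let $\chi_l$ be the indicator of cell $l$. In the smooth case, let $\chi_l$ be a $C^\infty$ function with values in $[0,1]$ and support in the interior of cell $l$, equal to one except on a fraction $1/N$ of that cell. For independent $\xi_l\sim\text{Bernoulli}(b(z_l))$, the function $u^\xi=u_{k-1}+\sum_l\xi_l\chi_l$ is admissible.

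Draw $\xi$, and then a sample of size $n_k$ from $F_{u^\xi,0}$. Its features are independent of $\xi$. Since $X_2$ has a density, the following event has probability tending to one as $N\to\infty$: the second coordinates that fall into $A_k$ lie in distinct cells, at points where the corresponding $\chi_l$ equals one. Given features in this event, the labels are independent. Their laws are those under $F'$, except that $b$ is evaluated at the cell midpoints. As $b$ is uniformly continuous on $A_k$, the law of the sample converges to $(F')^{n_k}$ in total variation. For large $N$, some realization $u_k$ of $u^\xi$ therefore satisfies
\[
\E_{F_{u_k,0}}\varphi_{n_k}\ge\beta-2/k .
\]
To end the stage, choose $0<d_{k+1}\le d_k/2$ with $n_k\Prob(X_2<d_{k+1})\le1/k$.

The limit $u=\lim_ku_k$ agrees with $u_k$ on $[d_{k+1},1)$ and is thus admissible. Samples of size $n_k$ from $F=F_{u,0}$ and from $F_{u_k,0}$ can be coupled to agree with probability at least $1-1/k$. Hence $\E_F\varphi_{n_k}\ge\beta-3/k$ for all $k$.
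\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmSel}]
(i) Use the score \eqref{ScoreB}, which is bounded by $4$, and let $\bar f=M^{-1}\sum_tf_t$. Put $\delta_j=\|m-m_{-j}\|$ and $\delta=\min_{j\in\cS_F}\delta_j$, with $\delta=1$ if $\cS_F$ is empty. Proposition \ref{PropBreg} shows that $\delta>0$ and that $\delta_j=0$ for $j\notin\cS_F$. By Proposition \ref{PropPI},
\[
\frac1M\sum_{t=1}^M\theta_j(f_t)=2\delta_j^2+2\langle m-m_{-j},\bar f-m\rangle .
\]
This vanishes for $j\notin\cS_F$. For $j\in\cS_F$ it is at least $\delta^2$ whenever $\|\bar f-m\|\le\delta/2$. Hence, once $\tau_n<\delta^2/2$,
\begin{equation}\label{ErrBound}
\Prob_F(\widehat\cS_n\ne\cS_F)\le2p\,e^{-\gamma_n\tau_n^2/64}+\Prob_F(\|\bar f-m\|>\delta/2).
\end{equation}

It remains to choose a learner. Let $g_1,g_2,\dots$ enumerate the functions that are constant on the dyadic cubes of some level and take values in a fixed countable dense subset of $\mathbb B$. By martingale convergence, they approximate $m$ in $L_2$ under every feature law. Take $M=1$ and $a_n=\lfloor n/2\rfloor$. Let $f_1$ minimize the training average of $\|T(Y)-g(\X)\|^2$ over $g\in\{g_1,\dots,g_{a_n}\}$. The excess risk of $g$ for this criterion is $\|g-m\|^2$, and for large $n$ some candidate has excess risk at most $\delta^2/8$. By Hoeffding's inequality, all $a_n$ training averages are within $\delta^2/16$ of their means, except with probability at most $2a_ne^{-a_n\delta^4/2048}$. Outside this exceptional event, $\|f_1-m\|^2\le\delta^2/4$. The claim follows from \eqref{ErrBound} with $\tau_n=8\sqrt{r_n/\gamma_n}\to0$.

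(ii) By Proposition \ref{PropBreg}, the closed set $\{G=0\}$ is not convex. It thus contains pairs $(P_0,Q_0)$ and $(P_1,Q_1)$ whose midpoint $(\bar P,\bar Q)$ has $G(\bar P,\bar Q)>0$. The polygonal path
\[
(P_0,Q_0)\to(P_0,P_0)\to(P_1,P_1)\to(P_1,Q_1)
\]
lies in $\{G=0\}$. Parametrize it as $(P_t,Q_t)$, $t\in[0,1]$, with $C^\infty$ mixture weights by pausing at the corners. We apply the smooth case of Lemma \ref{LemDiag} to
\[
K_t(s)=(1-s)P_t+sQ_t .
\]
All laws in $\mathcal H_0\cup\mathcal H_1$ are smooth. Under $F_{u,0}$ and for fixed $\x_{-1}$, the conditional laws of $Y$ lie on a segment on which $H$ is affine. Hence $I_F(1)=0$ on $\mathcal H_0$.

Under a law in $\mathcal H_1$, the conditional law equals $(1-x_1)\bar P+x_1\bar Q$ on the event $\{b(X_2)=1/2\}$, which has positive probability. The concave function $s\mapsto H((1-s)\bar P+s\bar Q)$ is not affine. By \ref{A3}, the law of $X_1$ given $\X_{-1}$ has full support almost surely, so Jensen's inequality is strict on this event. Hence $I_{F'}(1)>0$ on $\mathcal H_1$, and the asserted inequality follows from the lemma. For a consistent selector, $\varphi_n=\ind\{1\in\widehat\cS_n\}$ would make its left side $0$ and its right side $1$.
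\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMassart}]
(i) Let $g$ be the Bayes classifier. Almost surely, $\eta_{g(\X)}(\X)-\eta_y(\X)>1/3$ for all $y\ne g(\X)$. Consequently, $I_F(j)=0$ if and only if $g(\X)$ is almost surely a function of $\X_{-j}$, that is, if and only if $g(\X)=g(\X^j)$ almost surely.

For a classifier $f$, write $a=f(\X)$, $a'=f(\X^j)$, $\eta=\eta(\X)$ and $\eta'=\eta(\X^j)$. By exchangeability,
\begin{align}
\theta_j(f)&=\E\big[(\eta_a-\eta_{a'}-\tfrac13)\ind\{a\ne a'\}\big]\label{M1}\\
&=\E\Big[\Big(\frac{(\eta_a-\eta'_a)+(\eta'_{a'}-\eta_{a'})}2-\frac13\Big)\ind\{a\ne a'\}\Big].\label{M2}
\end{align}
If $j\notin\cS_F$, then $\eta$ and $\eta'$ give mass above $2/3$ to the same label, so $|\eta_y-\eta'_y|<1/3$ for all $y$. By \eqref{M2}, $\theta_j(f)\le0$ for every $f$. If $j\in\cS_F$, then \eqref{M1} gives $\theta_j(g)>0$. Let $\delta$ be the smallest of these positive numbers, or $\delta=1$ if there are none.

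The score takes values in $[-4/3,2/3]$. With $\mathcal E(f)$ denoting the excess zero-one risk, we obtain
\[
|\theta_j(f)-\theta_j(g)|\le4\,\Prob(f(\X)\ne g(\X))\le12\,\mathcal E(f).
\]
Choose $M$, $a_n$ and $\tau_n$ as in the previous proof, and let $f_1$ minimize the training error over the first $a_n$ dyadic step classifiers. As before, $\mathcal E(f_1)\le\delta/24$ except with exponentially small probability, and then $\theta_j(f_1)\ge\delta/2$ for all $j\in\cS_F$. Proposition \ref{PropPI} gives the claim once $\tau_n<\delta/4$.

(ii) We use two labels and identify their laws with success probabilities. Apply the step case of Lemma \ref{LemDiag} with
\[
K_t(s)=\tfrac23\,t+\tfrac13\ind\{s>1/2\}.
\]
Where $b=0$, the success probability lies in $\{0,1/3\}$ if $u=0$ and in $\{2/3,1\}$ if $u=1$. There the Bayes classifier equals $u(x_2)$. Where $b=1/2$ and $u=0$, the success probability is $1/3$ for $x_1\le1/2$ and $2/3$ for $x_1>1/2$. Thus all laws in $\mathcal H_0\cup\mathcal H_1$ satisfy $\max_y\eta_y\ge2/3$. The first variable is irrelevant on $\mathcal H_0$ and, by \ref{A3}, relevant on $\mathcal H_1$. The lemma rules out a consistent selector.
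\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLCB}]
(i) Fix an extension, and let $\kappa(\x,u)$ be its conditional law of $Y$. Define the bounded function
\[
\phi(z,u)=H\big(\E[\kappa(\X,u)\mid Z=z]\big)-\E\big[H(\kappa(\X,u))\mid Z=z\big].
\]
Since $U$ is independent of $\X$, the importance in the extension is $I'=L(Z,U)-L(\X,U)=\E\phi(Z,U)$.

As $Z$ has no atoms, its range can be split into Borel sets $C_1,\dots,C_N$ of probability $1/N$ each. Let $\xi_1,\dots,\xi_N$ be iid uniform. Let $F^\xi$ have the feature law of $F$ and the conditional law $\kappa(\x,\xi_l)$ for $\x_{-j}\in C_l$. Then $F^\xi\in\cF$, and
\[
I_{F^\xi}(j)=\sum_{l=1}^N\int_{C_l}\phi(z,\xi_l)\,\Prob(Z\in dz)
\]
has mean $I'$ and variance $O(1/N)$. Draw $\xi$ and then $n$ observations from $F^\xi$. Given features that fall into distinct sets $C_l$, the labels are independent with laws $\int_0^1\kappa(\X_i,u)\,du$, exactly as under $F$. Hence, for $\varepsilon>0$,
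\[
\Prob_F(B_n>I'+\varepsilon)\le\E_\xi\Prob_{F^\xi}\big(B_n>I_{F^\xi}(j)\big)+\Prob_\xi\big(I_{F^\xi}(j)>I'+\varepsilon\big)+\frac{n^2}N .
\]
The first term on the right is at most $\alpha$, and the others vanish as $N\to\infty$. Letting $I'+\varepsilon$ decrease to $J_F(j)$ proves (i).

(ii) Let $g_1,g_2,\dots$ enumerate the functions $\ind_C(x_j)h(\x_{-j},y)$. Here $C$ is a cell of a dyadic partition of $[0,1]$, and $h$ runs through a countable dense subset of the unit ball of $C([0,1]^{p-1}\times\cY)$. Put $d(F,F')=\sum_k2^{-k}|Fg_k-F'g_k|$. We first show that
\begin{equation}\label{LSC}
F_k,F\in\cF,\quad d(F_k,F)\to0\quad\Longrightarrow\quad\liminf_kI_{F_k}(j)\ge J_F(j).
\end{equation}

Fix $r\ge1$, and let $R\in\{1,\dots,2^r\}$ be the index of the dyadic cell of level $r$ that contains $X_j$. Under $F_k$, let $w^k_l(Z)=\Prob(R=l\mid Z)$, and let $\nu^k_l(Z)$ be the law of $Y$ given $Z$ and $R=l$. The function
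\[
\Gamma(w,\nu)=H\Big(\sum_lw_l\nu_l\Big)-\sum_lw_lH(\nu_l)
\]
is continuous on a compact space. Since $L(\X)\le L(Z,R)$, we have $I_{F_k}(j)\ge\E_{F_k}\Gamma(w^k(Z),\nu^k(Z))$. Pass to a subsequence that attains the lower limit in \eqref{LSC} and along which $(Z,w^k(Z),\nu^k(Z))$ converges in law, to $(Z,w,\nu)$ say. Then
\begin{equation}\label{Young}
\liminf_kI_{F_k}(j)\ge\E\,\Gamma(w,\nu).
\end{equation}

Convergence in $d$ implies convergence of the integrals of $\ind_C(x_j)h(\x_{-j},y)$ for all continuous $h$. So the limiting $Z$ has its law under $F$. Moreover, $w_l=\Prob_F(R=l\mid Z)$ almost surely. Indeed, under \ref{A1} the $w^k_l$ are constants converging to $\Prob_F(R=l)$, and under \ref{A2} the law of $(Z,w^k(Z))$ does not depend on $k$. For continuous functions $h(z)$ and $t(y)$,
\[
\E[h(Z)\,w_l\,\nu_lt]=\lim_k\E_{F_k}[h(Z)\ind\{R=l\}t(Y)]=\E_F[h(Z)\ind\{R=l\}t(Y)] .
\]
Thus, on $\{w_l>0\}$, the mean $\E[\nu_l\mid Z]$ is the law of $Y$ given $Z$ and $R=l$ under $F$.

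Represent the law of $(Z,\nu)$ as that of $(Z,\nu(Z,U))$, with a measurable function $\nu(\cdot,\cdot)$ and an independent uniform $U$. Take $\X$ with the feature law of $F$ and independent of $U$. Given $(\X,U)$, draw $Y'$ from $\nu_R(Z,U)$. For the response $Y'$, the difference of the Bayes risks based on $(Z,U)$ and on $(\X,U)$ is $\E\,\Gamma(w,\nu)$. The law of $Y'$ given $\X$ is the conditional law $\kappa_{Z,R}$ of $F$.

We now correct the response. The Wasserstein distance $W_1$ metrizes $\Delta$, and optimal couplings of $\kappa_{Z,R}$ and $\kappa_\X$ can be chosen measurably in $\X$ \cite[Corollary 5.22]{villani}. Given $(\X,U,Y')$, draw $Y$ from the conditional law of the second component of this coupling given that the first equals $Y'$. Then $(\X,U,Y)$ is an extension of $F$, and
\[
\E\operatorname{dist}(Y,Y')=e_r:=\E_FW_1(\kappa_{Z,R},\kappa_\X).
\]
By martingale convergence, $e_r\to0$ as $r\to\infty$. Given any random element, the conditional laws of $Y$ and $Y'$ have expected $W_1$ distance at most $e_r$. If $\omega$ is a nondecreasing concave modulus of continuity of $H$, the corresponding Bayes risks differ by at most $\omega(e_r)$. Therefore $J_F(j)\le\E\,\Gamma(w,\nu)+2\omega(e_r)$. Combining this with \eqref{Young} and letting $r\to\infty$ proves \eqref{LSC}.

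Let $\widehat F_n$ be the empirical law and $\rho_n=\big(1+\sqrt{2\log(n^2/\alpha)}\big)/\sqrt n$. We have $\E_Fd(F,\widehat F_n)\le n^{-1/2}$, and changing one observation changes $d(F,\widehat F_n)$ by at most $2/n$. McDiarmid's inequality gives $\Prob_F(d(F,\widehat F_n)\ge\rho_n)\le\alpha/n^2$. Define
\[
B_n=\inf\{I_{F'}(j):F'\in\cF,\ d(F',\widehat F_n)<\rho_n\},
\]
with $B_n=0$ if the set is empty. As a function of $(\widehat F_ng_k)_k$, the infimum is upper semicontinuous on the open set where it is finite, so $B_n$ is measurable. By construction, $\Prob_F(B_n>I_F(j))\le\alpha/n^2$ for all $F\in\cF$.

By the Borel--Cantelli lemma, almost surely $d(F,\widehat F_n)<\rho_n$ for all large $n$. Then $B_n\le I_F(j)$, and every $F'$ in the infimum satisfies $d(F',F)<2\rho_n$. Hence \eqref{LSC} gives $\liminf_nB_n\ge J_F(j)$. If $Z$ has no atoms, part (i) yields $\Prob_F(B_n>J_F(j))\le\alpha/n^2$, so that almost surely $B_n\le J_F(j)$ for all large $n$.

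(iii) Fix an extension with conditional law $\kappa(\x,u)$. Given $Z$, let $\X^{(1)},\X^{(2)},\dots$ be iid from the law of $\X$ given $Z$, with the whole sequence independent of $U$. Let $N_r$ be the average of $\kappa(\X^{(i)},U)$ over $1\le i\le2^r$, and let $N_r'$ be the average over $2^r<i\le2^{r+1}$. Then $N_r$ and $N_r'$ have the same law, and $N_{r+1}=(N_r+N_r')/2$. By the law of large numbers, $N_r\to\kappa_{Z,U}$ almost surely. Telescoping gives
\[
L(Z,U)-L(\X,U)=\lim_r\E H(N_r)-\E H(N_0)=\sum_{r\ge0}\E\,G(N_r,N_r').
\]
If $G$ is convex, Jensen's inequality over $U$ bounds each term from below by the same term with $\kappa(\x,U)$ replaced by $\int_0^1\kappa(\x,u)\,du$. By the same identity, the resulting series equals $I_F(j)$. Hence $J_F(j)\ge I_F(j)$.

(iv) We may take $j=1$. Since $G$ is continuous and not convex, there are pairs $(P_0,Q_0)$ and $(P_1,Q_1)$ with midpoint $(P_{1/2},Q_{1/2})$ such that $G_t=G(P_t,Q_t)$ satisfies
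\[
G_{1/2}=\tfrac12(G_0+G_1)+4\varepsilon,\qquad\varepsilon>0 .
\]
For Borel $u:(0,1)\to\{0,1/2,1\}$, define $F_u\in\cF_\mu$ as follows. The conditional law of $Y$ is $P_{u(x_2)}$ if $x_1$ lies below the conditional median of $X_1$ given $\x_{-1}$, and $Q_{u(x_2)}$ otherwise. By \ref{A3}, both cases have conditional probability $1/2$, so $I(u):=I_{F_u}(1)=\E G_{u(X_2)}$.

We follow the stages of Lemma \ref{LemDiag}, starting from $u_0=0$ and $d_1=1/2$. At stage $k$, let $A_k=(d_k/2,d_k)$ and $w_k=\Prob(X_2\in A_k)>0$. Put $u'=u_{k-1}+\frac12\ind_{A_k}$ and $c_k=I(u')-\varepsilon w_k$. By consistency, there is an $n_k>n_{k-1}$ with $\Prob_{F_{u'}}(B_{n_k}>c_k)\ge1-1/k$.

Replace the value $1/2$ by independent fair bits on $N$ equal cells of $A_k$, and call the result $u^\xi$. As $N\to\infty$, the mixture of the laws $F_{u^\xi}^{n_k}$ converges to $F_{u'}^{n_k}$ in total variation, as in the lemma. Moreover, $I(u^\xi)$ has mean $c_k-3\varepsilon w_k$ and a variance tending to zero. Some realization $u_k$ therefore satisfies
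\[
\Prob_{F_{u_k}}(B_{n_k}>c_k)\ge1-2/k\qquad\text{and}\qquad I(u_k)\le c_k-2\varepsilon w_k .
\]
Choose $0<d_{k+1}\le d_k/2$ so small that any change of $u_k$ on $(0,d_{k+1})$ alters this probability by at most $1/k$ and the importance by at most $\varepsilon w_k$. The limit $u=\lim_ku_k$ then satisfies $\Prob_{F_u}(B_{n_k}>I(u))\ge1-3/k$ for every $k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropAcc}]
In an extension, let $\tilde\eta=\Prob(Y=1\mid\X,U)$. A classifier $A=A(Z,U)\in\{0,1\}$ exceeds the risk $L(\X,U)$ by
\begin{equation}\label{Excess}
\E\big[(1-2\tilde\eta)_+A+(2\tilde\eta-1)_+(1-A)\big]=2\,\E\Big(\Big|\tilde\eta-\frac14-\frac A2\Big|-\frac14\Big)_+ .
\end{equation}
The importance in the extension is the minimum of \eqref{Excess} over $A$. Given $\X$, the mean of $\tilde\eta$ is $\eta(\X)$. Since $U$ is independent of $\X$, the mean of $1/4+A/2$ given $\X$ is a function $t(Z)$. Jensen's inequality now shows that $J_F(j)$ is at least the asserted infimum.

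For the converse, fix $t$. We may assume $1/4\le t\le3/4$, because clipping $t$ to this range does not increase $(|\eta-t|-1/4)_+$ for $\eta\in[0,1]$. Put
\[
\lambda=2t(Z)-\tfrac12,\qquad e=\eta(\X)-t(Z),\qquad A=\ind\{U\le\lambda\}.
\]
Let $\tilde\eta=q_A$, where
\[
(q_0,q_1)=\begin{cases}
\big(\tfrac14+e,\ \tfrac34+e\big)&\text{if }|e|\le\tfrac14,\\[2pt]
\big(\tfrac12+\tfrac{e-1/4}{1-\lambda},\ 1\big)&\text{if }e>\tfrac14,\\[2pt]
\big(0,\ \tfrac12-\tfrac{|e|-1/4}{\lambda}\big)&\text{if }e<-\tfrac14 .
\end{cases}
\]
Since $0\le\eta\le1$, we have $0<e-1/4\le(1-\lambda)/2$ in the second case and $0<|e|-1/4\le\lambda/2$ in the third. Hence $q_0$ and $q_1$ are well defined and lie in $[0,1]$. In all three cases $(1-\lambda)q_0+\lambda q_1=\eta(\X)$, so we have defined an extension of $F$. For this extension and this $A$, expression \eqref{Excess} equals $2\,\E(|e|-1/4)_+$, which completes the proof.
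\end{proof}

\begin{thebibliography}{99}

\bibitem{stone} C.~J. Stone, Consistent nonparametric regression, Annals of Statistics 5 (1977) 595--620.

\bibitem{nilsson} R.~Nilsson, J.~M. Pe\~na, J.~Bj\"orkegren, J.~Tegn\'er, Consistent feature selection for pattern recognition in polynomial time, Journal of Machine Learning Research 8 (2007) 589--612.

\bibitem{williamson} B.~D. Williamson, P.~B. Gilbert, N.~R. Simon, M.~Carone, A general framework for inference on algorithm-agnostic variable importance, Journal of the American Statistical Association 118 (2023) 1645--1658.

\bibitem{dai} B.~Dai, X.~Shen, W.~Pan, Significance tests of feature relevance for a black-box learner, arXiv:2103.04985 (2021).

\bibitem{glw2} L.~Gy\"orfi, T.~Linder, H.~Walk, Distribution-free tests for lossless feature selection in classification and regression, TEST 34 (2025).

\bibitem{glw1} L.~Gy\"orfi, T.~Linder, H.~Walk, Lossless transformations and excess risk bounds in statistical inference, Entropy 25 (2023) 1394.

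\bibitem{shah} R.~D. Shah, J.~Peters, The hardness of conditional independence testing and the generalised covariance measure, Annals of Statistics 48 (2020) 1514--1538.

\bibitem{boeken} P.~Boeken, E.~Skapinakis, K.~Genin, J.~M. Mooij, Topological criteria for hypothesis testing with finite-precision measurements, arXiv:2601.13946 (2026).

\bibitem{sutherland} D.~J. Sutherland, Conditional independence is not (quite) pointwise testable, arXiv:2609.24221 (2026).

\bibitem{candes} E.~Cand\`es, Y.~Fan, L.~Janson, J.~Lv, Panning for gold: model-X knockoffs for high dimensional controlled variable selection, Journal of the Royal Statistical Society B 80 (2018) 551--577.

\bibitem{ramosaj} B.~Ramosaj, M.~Pauly, Asymptotic unbiasedness of the permutation importance measure in random forest models, arXiv:1912.03306 (2019).

\bibitem{breiman} L.~Breiman, Random forests, Machine Learning 45 (2001) 5--32.

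\bibitem{zhang} L.~Zhang, L.~Janson, Floodgate: inference for model-free variable importance, arXiv:2007.01283 (2020).

\bibitem{wang} W.~Wang, L.~Janson, L.~Lei, A.~Ramdas, Total variation floodgate for variable importance inference in classification, in: International Conference on Machine Learning, 2024.

\bibitem{barber} R.~F. Barber, Is distribution-free inference possible for binary regression?, Electronic Journal of Statistics 14 (2020) 3487--3524.

\bibitem{donoho} D.~L. Donoho, One-sided inference about functionals of a density, Annals of Statistics 16 (1988) 1390--1420.

\bibitem{banerjee} A.~Banerjee, X.~Guo, H.~Wang, On the optimality of conditional expectation as a Bregman predictor, IEEE Transactions on Information Theory 51 (2005) 2664--2669.

\bibitem{abernethy} J.~D. Abernethy, R.~M. Frongillo, A characterization of scoring rules for linear properties, in: Conference on Learning Theory, 2012.

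\bibitem{massart} P.~Massart, \'E.~N\'ed\'elec, Risk bounds for statistical learning, Annals of Statistics 34 (2006) 2326--2366.

\bibitem{burbea} J.~Burbea, C.~R. Rao, On the convexity of some divergence measures based on entropy functions, IEEE Transactions on Information Theory 28 (1982) 489--495.

\bibitem{latala} R.~Lata{\l}a, K.~Oleszkiewicz, Between Sobolev and Poincar\'e, in: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1745, Springer, 2000, pp. 147--168.

\bibitem{finner} H.~Finner, A generalization of H\"older's inequality and some probability inequalities, Annals of Probability 20 (1992) 1893--1901.

\bibitem{villani} C.~Villani, Optimal Transport: Old and New, Springer, 2009.

\end{thebibliography}

\end{document}
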